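\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{remark}{REMARK}
\def\F{{\cal F}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\E{{\bf E}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A SHORT PROOF OF THE FREQUENCY CRITERION FOR OPTIMAL DETERMINISTIC CONTROL OF STABLE LINEAR IT\^O EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the It\^o equation
\[ dx(t)=[Ax(t)+bu(t)]dt+Cx(t)dw(t) \]
has constant coefficients and is exponentially stable in the mean square when $u=0$. A quadratic cost on $(0,+\infty)$, with weights of arbitrary sign, is minimized over deterministic square integrable controls. Dokuchaev proved that a frequency inequality is necessary for the minimum to be attained, and that its uniformly strict version ensures a unique minimizer. We give a short self-contained proof. The covariance equation shows that the running cost differs from that of a deterministic problem by an exact derivative. No Fourier transform of a random process, Riccati equation or frequency theorem is used.
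\end{abstract}

Let $w(t)$ be a standard scalar Wiener process with respect to a filtration $\F(t)$, $t\ge0$. This note concerns the problem
\begin{gather}
dx(t)=[Ax(t)+bu(t)]dt+Cx(t)dw(t),\label{sde}\\
x(0)=a,\label{init}\\
\Phi[u]=\int_0^\infty[\E x(t)^\top Gx(t)+u(t)^\top\Gamma u(t)]dt\to\min.\label{cost}
\end{gather}
The coefficients are real and constant: $A,C,G\in\R^{n\times n}$, $b\in\R^{n\times m}$, $\Gamma\in\R^{m\times m}$. The weights $G$ and $\Gamma$ are symmetric and may be indefinite. The initial vector $a$ is $\F(0)$-measurable and square integrable. A control is \emph{optimal} if it minimizes $\Phi$ over the space $U=L^2[(0,+\infty),\R^m]$ of nonrandom functions, in which functions equal almost everywhere are identified. We write $|\cdot|$ for the Euclidean norm of a vector or matrix.

Our standing assumptions are those of Dokuchaev (1984). The eigenvalues of $A$ have negative real parts, and the uncontrolled equation is exponentially stable in the mean square. The latter is needed only in this form: for some $c,\varepsilon>0$,
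\[
\E|x(t)|^2\le ce^{-\varepsilon t}|\xi|^2\qquad\text{whenever } u=0,\ \ x(0)=\xi\in\R^n,\ \ t\ge0.
\]

Theorems 1 and 2 below are due to Dokuchaev (1984). His proof takes truncated Fourier transforms of the random process $x(t)$ and passes to a double limit in time and frequency to find the quadratic part of $\Phi$. A second such computation finds the linear part. The proof also relies on a minimization lemma and a construction of test controls from Yakubovich (1974, 1975). Nalitolela and Dokuchaev (2011) follow the same plan in discrete time. Here the single identity (\ref{key}) replaces both Fourier computations, and the remaining deterministic facts are proved directly.

The ingredients are known. Splitting the state into its mean and its deviation from the mean is standard in mean-field control; see Yong (2013). The closest computations are those of Hu and Tang (2019, \S\S4.2, 6) and Li, Xu and Zhang (2019, Corollary 1). For deterministic controls, they weight the deviation by a solution of a Lyapunov equation and the mean by a solution of a Riccati equation. They assume nonnegative weights and do not derive a frequency criterion. We use only the Lyapunov term, which requires no sign condition. The relation between mean-square stability and the operator $L$ below is classical; see Kleinman (1969). The deterministic part follows Yakubovich's Hilbert space approach. Testing with nearly harmonic controls is also classical (compare Damm and Jacob (2020), Theorem 1), and our damped exponentials are the usual reproducing kernel test for Toeplitz operators.

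We use It\^o's formula, Parseval's formula, the Riesz representation theorem, and Young's inequality $\|k*f\|_{L^p}\le\|k\|_{L^1}\|f\|_{L^p}$ for $p=1,2$. We also use the basic existence theorem: (\ref{sde}), (\ref{init}) has a unique continuous adapted solution, and $\E\sup_{t\le T}|x(t)|^2<\infty$ for every finite $T$ (Yong and Zhou (1999), Chapter 1, \S6).

For $\lambda\in\R$ put
\[
g(\lambda)=(i\lambda I-A)^{-1}=\int_0^\infty e^{-i\lambda t}e^{At}dt.
\]
This function is bounded and continuous, and $g(-\lambda)^\top=g(\lambda)^*$. Let $\Theta$ be a real symmetric matrix such that
\begin{equation}\label{theta}
\Theta=G+\frac1{2\pi}\int_{-\infty}^\infty C^\top g(-\lambda)^\top\Theta g(\lambda)C\,d\lambda.
\end{equation}
This is no restriction: by Remark \ref{solv}, the equation has exactly one solution, and that solution is real and symmetric. Finally, put
\begin{equation}\label{form}
F(x,v)=x^*\Theta x+v^*\Gamma v,\qquad x\in\C^n,\ v\in\C^m.
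\end{equation}

\textbf{1.} We begin with the frequency criterion.

\begin{theorem}\label{T1}
Let the standing stability assumptions hold.

{\rm(a)} The inequality
\begin{equation}\label{weak}
F(g(\lambda)bv,v)\ge0\qquad(\forall\lambda\in\R,\ \forall v\in\C^m)
\end{equation}
is necessary for the problem {\rm(\ref{sde})--(\ref{cost})} to have an optimal control in $U$.

{\rm(b)} The problem has exactly one optimal control in $U$ provided that, for some $\delta>0$,
\begin{equation}\label{strict}
F(g(\lambda)bv,v)\ge\delta|v|^2\qquad(\forall\lambda\in\R,\ \forall v\in\C^m).
\end{equation}
\end{theorem}

PROOF. \emph{Reduction to the mean.} Fix $u\in U$. The mean $y=\E x$ and the deviation $z=x-y$ satisfy
\[
y'=Ay+bu,\qquad dz=Az\,dt+Cx\,dw.
\]
Thus $y(t)=e^{At}\E a+(Ku)(t)$, where $(Ku)(t)=\int_0^te^{A(t-s)}bu(s)ds$. By Young's inequality, $K$ is bounded in $L^2$, and so $y\in L^2$.

Put $V=\E zz^\top$ and $M=\E xx^\top=V+yy^\top$. It\^o's formula for $zz^\top$ gives
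\begin{equation}\label{cov}
V'=AV+VA^\top+CMC^\top,\qquad V(0)=\Cov a.
\end{equation}
(The stochastic integral has mean zero. Indeed, the formula itself bounds this local martingale on $[0,T]$ by a multiple of the integrable variable $\sup_{t\le T}(|x|^2+|z|^2)$.)

Let $D=\int_0^\infty e^{A^\top t}\Theta e^{At}dt$. Then
\begin{equation}\label{lyap}
A^\top D+DA=-\Theta,\qquad C^\top DC=\Theta-G.
\end{equation}
The first equality follows by integrating the derivative of $e^{A^\top t}\Theta e^{At}$. The second is (\ref{theta}), by Parseval's formula. Multiply (\ref{cov}) by $D$ and take the trace:
\begin{equation}\label{key}
\frac{d}{dt}\tr(DV)=-\tr(\Theta V)+\tr((\Theta-G)M)=y^\top\Theta y-\E x^\top Gx.
\end{equation}

To integrate this identity over $(0,+\infty)$, write (\ref{cov}) as
\[
V'=LV+Cyy^\top C^\top,\qquad\text{where } LS=AS+SA^\top+CSC^\top.
\]
In the special case $u=0$, $a=\xi\in\R^n$, adding $(yy^\top)'=Ayy^\top+yy^\top A^\top$ gives $M'=LM$. Hence $|e^{tL}(\xi\xi^\top)|\le\E|x(t)|^2\le ce^{-\varepsilon t}|\xi|^2$. The matrices $\xi\xi^\top$ span the symmetric matrices, so $e^{tL}$ decays exponentially on that space. For general $u$ and $a$, the forcing term $Cyy^\top C^\top$ is in $L^1$. Variation of constants and Young's inequality give $V\in L^1$. Then $M$ and $V'$ are in $L^1$ too, so the integral (\ref{cost}) converges absolutely and $V(t)\to0$ as $t\to+\infty$. Integrating (\ref{key}), we obtain
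\begin{equation}\label{red}
\Phi[u]=\int_0^\infty F(y(t),u(t))dt+\tr(D\Cov a).
\end{equation}

Substituting $y=e^{At}\E a+Ku$ gives
\begin{equation}\label{quad}
\Phi[u]=q(u)+2\ell(u)+\Phi[0],\qquad q(u)=\int_0^\infty F(Ku,u)dt,
\end{equation}
where $\ell(u)=\int_0^\infty(Ku)^\top\Theta e^{At}\E a\,dt$. The quadratic form $q$ and the linear functional $\ell$ are bounded on $U$. The same formula defines $q(u)$ for complex $u\in L^2$. Let $\tilde u(\lambda)=(2\pi)^{-1/2}\int_0^\infty e^{-i\lambda t}u(t)dt$ be the Fourier transform in the $L^2$ sense. The convolution $Ku$ has transform $gb\tilde u$, so Parseval's formula yields
\begin{equation}\label{pars}
q(u)=\int_{-\infty}^\infty F(g(\lambda)b\tilde u(\lambda),\tilde u(\lambda))d\lambda.
\end{equation}

\emph{Proof of} (a). If an optimal control exists, then for each $u\in U$ the polynomial $\Phi[su]=s^2q(u)+2s\ell(u)+\Phi[0]$ is bounded below on $\R$. Therefore $q\ge0$ on $U$. This extends to complex functions: $K$ is real and $\Theta,\Gamma$ are real symmetric, so $q(u_1+iu_2)=q(u_1)+q(u_2)$ for $u_1,u_2\in U$. Given $\mu\in\R$, $v\in\C^m$ and $\sigma>0$, take
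\[
u(t)=\sqrt{2\sigma}\,e^{(i\mu-\sigma)t}v,\qquad
\tilde u(\lambda)=\frac{\sqrt{\sigma/\pi}}{\sigma+i(\lambda-\mu)}\,v.
\]
With $\lambda=\mu+\sigma s$, formula (\ref{pars}) becomes
\[
0\le q(u)=\frac1\pi\int_{-\infty}^\infty F(g(\mu+\sigma s)bv,v)\frac{ds}{1+s^2}.
\]
As $\sigma\to0$, the right side tends to $F(g(\mu)bv,v)$ by dominated convergence. This proves (\ref{weak}).

\emph{Proof of} (b). By (\ref{strict}) and (\ref{pars}), $q(u)\ge\delta\|u\|_U^2$. Hence the symmetric bilinear form $q(\cdot,\cdot)$ associated with $q$ is an inner product on $U$ whose norm is equivalent to the original one. The Riesz theorem gives $u^0\in U$ with $\ell(u)=-q(u^0,u)$ for all $u\in U$. By (\ref{quad}),
\[
\Phi[u]-\Phi[u^0]=q(u-u^0)\ge\delta\|u-u^0\|_U^2.
\]
Thus $u^0$ is optimal and no other control is. \hfill$\square$

\medskip
EXAMPLE. Condition (\ref{weak}) is not sufficient for existence, and (\ref{strict}) is not necessary. Take $n=m=1$, $A=-1$, $b=C=a=1$ and $\Gamma=0$. Then $L=-1$, so the stability assumptions hold. Also $\Theta=2G$, and
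\[
F(g(\lambda)bv,v)=\frac{2G|v|^2}{1+\lambda^2},\qquad \Phi[u]=2G\int_0^\infty y(t)^2dt.
\]
If $G=1$, then (\ref{weak}) holds, and $\Phi[u]>0$ for every $u$ because $y(0)=1$. For $k>0$, the control $u(t)=(1-k)e^{-kt}$ gives $y(t)=e^{-kt}$ and $\Phi[u]=1/k$. So the infimum is zero and is not attained. If $G=0$, every control is optimal although (\ref{strict}) fails.

\medskip
\textbf{2.} The integral in (\ref{red}) is the cost of the following deterministic problem on $U$:
\begin{gather}
y'(t)=Ay(t)+bu(t),\qquad y(0)=\E a,\label{ode}\\
\Phi_1[u]=\int_0^\infty[y(t)^\top\Theta y(t)+u(t)^\top\Gamma u(t)]dt\to\min.\label{cost1}
\end{gather}
The other term in (\ref{red}) does not depend on the control. So Dokuchaev's second theorem has already been proved, with an explicit value for the difference of the costs.

\begin{theorem}\label{T2}
Under the standing stability assumptions, $\Phi[u]=\Phi_1[u]+\tr(D\Cov a)$ for all $u\in U$. Consequently the problems {\rm(\ref{sde})--(\ref{cost})} and {\rm(\ref{ode}), (\ref{cost1})} have the same, possibly empty, set of optimal controls. Under {\rm(\ref{strict})} this set has exactly one element.
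\end{theorem}

\begin{remark}\upshape
The proof of Theorem \ref{T1}(a) uses only that $\Phi$ is bounded below. Hence $\inf_U\Phi=-\infty$ for every initial vector whenever (\ref{weak}) fails.
\end{remark}

\begin{remark}\upshape
The argument also covers the two variants noted in Dokuchaev (1984).
\begin{itemize}
\item[(a)] Let the noise term be $\sum_{j=1}^dC_jx\,dw^{(j)}$, with independent Wiener processes $w^{(j)}$, and keep the stability assumptions. In (\ref{theta}) and in the proof, replace each expression $CSC^\top$ or $C^\top SC$ by the corresponding sum over $j$.
\item[(b)] Let the controls be $\F(0)$-measurable, with $\E\int_0^\infty|u|^2dt<\infty$, and take the expectation of both terms in (\ref{cost}). Define $y$ pathwise by $y'=Ay+bu$, $y(0)=a$. Then $y(t)=\E[x(t)\mid\F(0)]$, so $M=V+\E yy^\top$ and $V(0)=0$. The reduction, with $\E yy^\top$ in place of $yy^\top$, gives $\Phi[u]=\E\int_0^\infty F(y,u)dt$. Necessity follows from the same nonrandom test controls. Sufficiency follows by applying the Riesz theorem to $\E q$ and $\E\ell$.
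\end{itemize}
\end{remark}

\begin{remark}\label{solv}\upshape
Dokuchaev (1984) assumes that (\ref{theta}) is solvable and notes that it can be written as a pair of linear matrix equations. Solvability in fact follows from stability, as Nalitolela and Dokuchaev (2011) observed in discrete time.

The definition of $D$ and the first equality in (\ref{lyap}) are valid for every complex matrix $\Theta$. The linear map $\Theta\mapsto D$ is therefore injective, hence bijective, and it turns (\ref{theta}) into
\[
A^\top D+DA+C^\top DC=-G.
\]
The operator on the left is the adjoint of $L$, now acting on all $n\times n$ matrices. Let $x_\xi$ and $x_\eta$ be the uncontrolled solutions starting at $\xi,\eta\in\R^n$. It\^o's formula gives $e^{tL}(\xi\eta^\top)=\E x_\xi(t)x_\eta(t)^\top$, which tends to zero by stability and the Cauchy--Schwarz inequality. The matrices $\xi\eta^\top$ span $\C^{n\times n}$, so $L$ and its adjoint are invertible. Hence there is exactly one solution $D$. Its transpose and its complex conjugate are also solutions, so $D$ is real and symmetric. The same is then true of $\Theta=-(A^\top D+DA)$.
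\end{remark}

\subsection*{References}

\indent T. Damm and B. Jacob. On coercivity and the frequency domain condition in indefinite LQ-control. arXiv:2010.07401 (2020).

N. G. Dokuchaev. A frequency criterion for the existence of an optimal control for It\^o equations. {\em Vestnik Leningrad Univ. Math.} {\bf 16} (1984), 41--47. arXiv:1101.0266.

Y. Hu and S. Tang. Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs. {\em Probab. Uncertain. Quant. Risk} {\bf 4} (2019), no. 1. Sections are cited from arXiv:1708.06547.

D. L. Kleinman. On the stability of linear stochastic systems. {\em IEEE Trans. Automat. Control} {\bf 14} (1969), 429--430.

H. Li, J. Xu and H. Zhang. Deterministic optimal control of It\^o stochastic systems with random coefficients. arXiv:1903.00808 (2019).

P. S. Nalitolela and N. Dokuchaev. Frequency Theorem for discrete time stochastic system with multiplicative noise. arXiv:1106.3759 (2011).

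V. A. Yakubovich. The frequency theorem for the case in which the state space and the control space are Hilbert spaces, and its application in certain problems in the synthesis of optimal control. I, II. {\em Siberian Math. J.} {\bf 15} (1974), 457--476; {\bf 16} (1975), 828--845.

J. Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. {\em SIAM J. Control Optim.} {\bf 51} (2013), 2809--2838. arXiv:1110.1564.

J. Yong and X. Y. Zhou. {\em Stochastic Controls: Hamiltonian Systems and HJB Equations.} Springer, New York, 1999.

\end{document}
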